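# On the Point at Which Learning Becomes Computing

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a noise-free problem and a distribution on its instances, and suppose that some learning algorithm has expected error at most $(c+o(1))/m$ after $m$ labeled examples. We show that the constant $c$ governs how far the labels are needed. If $c<1/(2e)$, the algorithm can be trained on its own predictions, starting from one finite table of correct answers, to reach any error $\epsilon$ from unlabeled instances alone. Hence, under every computable distribution with full support, every learner for every uncomputable problem has $c\ge 1/(2e)$. For a polynomial-time learner of a predicate under an efficiently samplable distribution, $c<1/(2e)$ yields an average-case polynomial-time algorithm that uses no data. If $c<1/e$, then $(\log 1/\epsilon)^{1+o(1)}$ requested labels suffice. *Both constants are exact.* Under the uniform distribution on strings, there is a problem with $c=1/(2e)$ for which every algorithm needs $(\log 1/\epsilon)^{1-o(1)}$ labels, and one with $c=1/e$ for which every algorithm needs $(1/\epsilon)^{1-o(1)}$.

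## 1 INTRODUCTION

How fast can a problem be learned before learning it amounts to computing it? Lathrop (1996) proved that the Halting Problem is learnable from examples, so some uncomputable problems can be learned. He ended by observing that one might want a stricter definition of learning, which would exclude them. We find exactly how strict a demand on the learning curve does so, for one problem under one computable distribution with full support.

The answer comes from a reduction that uses the learner as a black box and assumes no structure in the problem. If the learning curve is $c/m$, the number of true labels needed to reach error $\epsilon$ changes abruptly at two values of $c$.

| Leading constant | Labels that always suffice | Labels needed for some problem |
|---|---|---|
| $c<1/(2e)$ | none, beyond one finite table | none |
| $1/(2e)\le c<1/e$ | $(\log 1/\epsilon)^{1+o(1)}$ | $(\log 1/\epsilon)^{1-o(1)}$ |
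| $1/e\le c<\infty$ | $O(1/\epsilon)$ | $(1/\epsilon)^{1-o(1)}$ |

The algorithms in the middle column may draw unlabeled instances and choose which to have labeled. The bound $O(1/\epsilon)$ is just Markov's inequality. The first row concerns efficient computation as well as computability. For predicates under efficiently samplable distributions, *a polynomial-time learner with error $O(m^{-a})$ for some $a>1$ can be replaced by a polynomial-time algorithm that sees no data.*

### 1.1 ORGANIZATION

Section 2 defines a test that compares a hypothesis with a learner trained on it. Section 3 builds a self-training algorithm around that test. Section 4 derives the upper bounds and their consequences for uncomputable and intractable problems. Section 5 proves the lower bounds, and section 6 discusses limitations.

### 1.2 BACKGROUND

Instances are nonempty binary strings, drawn from a distribution $\mathbf D$. A *problem* is a total function $f$ from instances to natural numbers. It is a *predicate* if its values are 0 and 1.

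A *hypothesis* $h$ is a program, possibly with a tape of random bits that all its runs share. Once the tape is fixed, $h$ is a partial function. Its error is

$$\operatorname{err}(h)=\mathbf D\{x: h(x)\text{ is undefined or differs from }f(x)\}.$$

A *learner* $\mathcal L$ is an algorithm that receives a labeled sample, a random tape and an instance, and may output a label. It may be tailored to $f$ and $\mathbf D$, and it need not halt. This matters because natural learners for the Halting Problem diverge on mislabeled data.

Let $U$ be a sequence of instances, and let $h$ be a hypothesis or $f$ itself. We write $\mathcal L[h,U]$ for the hypothesis obtained by giving $\mathcal L$ a fresh tape and the sample $U$ labeled by $h$. It is nowhere defined if $h$ is undefined somewhere in $U$. The *learning curve* and its *leading constant* are

$$R(m)=\mathbb E_{U\sim\mathbf D^m}\operatorname{err}(\mathcal L[f,U]),\qquad c(\mathcal L)=\limsup_{m\to\infty}\,mR(m),$$

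where the expectation also covers the tape.

The distribution is *computable* if $\mathbf D(x)$ can be computed from $x$ to any precision. It can then be sampled with fair coins. It is *efficiently samplable* if it has a sampler whose run-time exceeds $T$ with probability $O(T^{-b})$, for some $b>0$. The *uniform distribution* $\mathbf D_0$ gives each string of length $n$ the mass $2^{-n}/(n(n+1))$.

### 1.3 INTUITION

How could a learner improve by studying its own mistaken answers?

Suppose that a hypothesis has error $r$, and let it label $1/r$ fresh instances. With probability about $1/e$ every label is right. On rightly labeled samples of this size the learner has expected error $cr$. If $c<1/e$, then with constant probability the new hypothesis is better than the old one by a constant factor. A few repetitions produce a list of candidates, one of which is much better.

It remains to recognize a good candidate without knowing $f$. We treat each candidate $h$ as if it were the truth and measure how well the learner learns it. Suppose that $h$ has error $\rho$. A sample of size $m=1/\rho$ misses all its errors with probability about $1/e$, and then the learner cannot tell $h$ from $f$. Its expected errors on these two targets therefore add up to at least about $1/(em)$. If the share belonging to $f$ is less than half, then $h$ is exposed by being harder to learn than the truth. This gives $1/(2e)$.

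For larger $c<1/e$, the disagreements between $h$ and its student still contain real errors of $h$ at a constant rate. A few true labels then expose $h$.

### 1.4 RELATED WORK

The closest work is that of Vovk (2009). In regular one-parameter statistical models, he proves that a computable estimator can be superefficient only at computable parameter values. His proof shrinks an interval by retaining the values at which the estimator would itself perform well. Our test adapts that idea, and its analysis is a two-point comparison in the manner of Le Cam (1973). Vovk searches a given family of candidates and does not bound time or labels. Here no family is given, and the learner must supply its own candidates. To our knowledge, the efficient reduction and the two transitions in label complexity are new.

Lower bounds of order $1/m$ are familiar for *classes* of targets under adversarially chosen distributions (Schuurmans 1997; Antos and Lugosi 1998; Bousquet et al. 2021). The factor $1/(2e)$ occurs in the classical minimax bound (Devroye et al. 1996, chapter 14). Those bounds rest on uncertainty about the target, and so say nothing about a single target. Work on computable learners likewise concerns classes and worst-case distributions (Soloveichik 2008; Agarwal et al. 2020; Delle Rose et al. 2023).

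Self-training goes back to Scudder (1965). The guarantees of Wei et al. (2021) and Frei et al. (2022) assume geometric structure in the data. Hanneke (2012) converts passive learners into active ones with the help of a known class of finite VC dimension. Impagliazzo and Wigderson (2001) eliminate a learner's teacher for self-reducible functions. Our only assumption is on the learning curve. The hidden-point construction in section 5 is standard in active learning (Dasgupta 2005).

## 2 MATHEMATICAL PRELIMINARIES

Fix an integer $B\ge0$ and positive rationals $\lambda,t,\alpha,\beta$ with

$$\alpha+\beta<\psi(t),\qquad\text{where }\psi(u)=e^{-u}(1-e^{-\lambda u}).$$

We call these five numbers the *parameters*. Given $m$, put $n=\lceil\lambda m\rceil$ and draw $U\sim\mathbf D^m$ and $V\sim\mathbf D^n$ independently. Let $Z_m$ be the number of positions of $V$ at which $\mathcal L[f,U]$ errs. We say that $\mathcal L$ is *auditable at $m$* if

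$$\Pr(Z_m>0)\le\alpha\qquad\text{and}\qquad\Pr(Z_m>B)\le\beta.$$

A *trial of $h$ at size $m$* proceeds as follows. Draw $U$ and $V$ as above, and run both $h$ and $\mathcal L[h,U]$ on all of $V$ in parallel. A position of $V$ is *confirmed* once both have halted there with the same value. As soon as at most $B$ positions are unconfirmed, request the true labels of those positions. The trial *succeeds* if $h$ halts with the true label at each of them. Otherwise it *fails*, possibly by running forever. When $B=0$, no label is requested.

The following rational constants depend only on the parameters.

- Choose $\gamma>0$ with $\alpha+\beta+5\gamma\le\psi(t)$.
- Choose a finite $\Sigma\subset[1/2,4]$ such that every $s'\in[1/2,4]$ has some $s\in\Sigma$ with $\psi(ts'/s)\ge\psi(t)-\gamma$. This is possible by continuity.
- Choose $0<\eta\le1/2$ with $4(1+\lambda)t\eta\le\gamma$.
- Choose $0<\theta<1$ and $p>0$ with $\alpha/(1-e^{-\lambda\theta t})+2p\le e^{-t}$. This is possible because $\alpha<\psi(t)$.
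- Let $k$ be the least integer with $\theta^k\le\eta$.

### 2.1 INEQUALITIES

**Fact 1** (Chernoff 1952; Hoeffding 1963). Let $X$ be binomial with $n$ trials and success probability $q$. Each of $\Pr(X/n\ge q+\gamma)$ and $\Pr(X/n\le q-\gamma)$ is at most $e^{-2\gamma^2n}$. If $q\le3r/2$, then $\Pr(X>2rn)\le e^{-rn/18}$. If $q\ge3r$, then $\Pr(X\le2rn)\le e^{-rn/6}$.

**Fact 2.** If $0<w_j<1$ and $w_{j+1}/w_j\to0$, then

$$\limsup_{m\to\infty}\ m\sum_jw_j(1-w_j)^m\le 1/e.$$

*Proof.* With $u_j=mw_j$, the $j$th term is at most $u_je^{-u_j}$. Fix $M\ge2$. Any finite number of terms tend to zero, so we may assume $w_{j+1}\le w_j/M^2$ for all $j$. At most one $u_j$ lies in $(1/M,M)$, and it contributes at most $1/e$. Those with $u_j\le1/M$ contribute at most $2/M$ in all. So do those with $u_j\ge M$, because $ue^{-u}\le1/u$. Now let $M\to\infty$. □

### 2.2 LEMMAS

**Lemma 1.** Let $c_0>0$ and $B$ satisfy $c_0\left(1+\frac1{B+1}\right)<\frac1e$. There are parameters with this $B$ and $t=1$, and a number $m_1$, all depending only on $c_0$ and $B$, with the following property. If $m\ge m_1$ and $R(m)\le c_0/m$, then $\mathcal L$ is auditable at $m$.

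*Proof.* Take a rational $c_1>c_0$ that satisfies the same inequality. Put $\alpha=\lambda c_1$ and $\beta=\alpha/(B+1)$. Since $\psi(1)/\lambda\to1/e$ as $\lambda\to0$, a small $\lambda$ gives $\alpha+\beta<\psi(1)$. For large $m$ we have $\mathbb EZ_m=\lceil\lambda m\rceil R(m)\le\alpha$. Markov's inequality gives both conditions. □

The two critical constants are the cases $B=0$ and $B\to\infty$ of this lemma.

**Lemma 2.** Let $\mathcal L$ be auditable at $m$, and let $\operatorname{err}(h)=\rho$. The probability $Q$ that a trial of $h$ at size $m$ fails satisfies

$$(1-\rho)^m\bigl(1-(1-\rho)^n\bigr)-\alpha\ \le\ Q\ \le\ \beta+(m+n)\rho.$$

*Proof.* Let $\Delta$ be the set on which $h$ errs. Define $Z_m$ using the same $U$, $V$ and tape as the trial. Whenever $U$ avoids $\Delta$, we have $\mathcal L[h,U]=\mathcal L[f,U]$.

Suppose that $U$ and $V$ both avoid $\Delta$ and that $Z_m\le B$. Then all but at most $B$ positions are eventually confirmed, and $h$ agrees with every requested label. The trial succeeds, which proves the upper bound.

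Suppose instead that $U$ avoids $\Delta$, that $V$ contains some $x\in\Delta$, and that $Z_m=0$. Then $\mathcal L[h,U]$ outputs $f(x)$ at $x$, and $h$ does not. So $x$ is never confirmed. If labels are ever requested, $x$ is among the positions checked, and $h$ fails the check. The first two conditions hold together with probability $(1-\rho)^m(1-(1-\rho)^n)$. The third is violated with probability at most $\alpha$. □

The next two lemmas hold for all $0<r\le r_*$, where $r_*>0$ depends only on the parameters.

**Lemma 3.** Let $\mathcal L$ be auditable at $m_s=\lceil t/(sr)\rceil$ for every $s\in\Sigma$.

(a) If $\operatorname{err}(h)\le\eta r$, then at every size $m_s$ a trial of $h$ fails with probability at most $\beta+\gamma$.

(b) If $r/2\le\operatorname{err}(h)\le4r$, then at some size $m_s$ a trial of $h$ fails with probability at least $\beta+3\gamma$.

*Proof.* For $r\le t$ we have $m_s+\lceil\lambda m_s\rceil\le4(1+\lambda)t/r$. Part (a) follows from Lemma 2 and the choice of $\eta$.

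For (b), write $\operatorname{err}(h)=\rho=s'r$, and take $s\in\Sigma$ with $\psi(ts'/s)\ge\psi(t)-\gamma$. Put $m=m_s$. As $r\to0$,

$$(1-\rho)^m\bigl(1-(1-\rho)^n\bigr)-\psi(ts'/s)\to0,$$

uniformly for $s,s'\in[1/2,4]$. For small $r$, Lemma 2 therefore gives $Q\ge\psi(t)-2\gamma-\alpha\ge\beta+3\gamma$. □

**Lemma 4.** Let $\mathcal L$ be auditable at $m=\lceil t/r\rceil$, and let $\operatorname{err}(g)\le r$. For $U\sim\mathbf D^m$, the hypothesis $\mathcal L[g,U]$ has error at most $\theta r$ with probability at least $p$.

*Proof.* A hypothesis with error above $\theta r$ errs somewhere in $V$ with probability at least $1-(1-\theta r)^n$. Hence

$$\Pr\bigl(\operatorname{err}(\mathcal L[f,U])>\theta r\bigr)\le\frac{\alpha}{1-(1-\theta r)^n}.$$

With probability at least $(1-r)^m$, the sample $U$ avoids the errors of $g$, and then $\mathcal L[g,U]=\mathcal L[f,U]$. The desired probability is thus at least

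$$(1-r)^m-\frac{\alpha}{1-(1-\theta r)^n}.$$

As $r\to0$, this tends to $e^{-t}-\alpha/(1-e^{-\lambda\theta t})\ge2p$. □

## 3 LEARNING FROM ONE'S OWN PREDICTIONS

The algorithm below starts from a hypothesis of small error, the *seed*, and halves the error bound in each stage. Apart from the seed, its only access to $f$ is through the labels requested in trials. Its only access to $\mathbf D$ is through unlabeled draws.

### 3.1 THE SELF-TRAINING ALGORITHM

The integer $C$ is fixed in the proof. Let $\mathcal A_{\mathcal S}$ be the following algorithm.

1. Input $\epsilon$, $\delta$, a bound $r_0>\epsilon$, and a seed $g$.
2. Set $J\leftarrow\lceil\log_2(r_0/\epsilon)\rceil$, $\ \ell\leftarrow\lceil\ln(2J/\delta)\rceil$, $\ N\leftarrow\lceil p^{-k}\ell\rceil$, $\ K\leftarrow C\ell$ and $r\leftarrow r_0$.
3. Form $N$ candidates independently. To form one, set $h\leftarrow g$. Then, for $i=0,\dots,k-1$, draw a fresh $U$ of size $\lceil t/(\theta^ir)\rceil$ and set $h\leftarrow\mathcal L[h,U]$.
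4. Run the following tests on all candidates $h$ in parallel, with independent draws.

   A. Draw $n_r=\lceil K/r\rceil$ instances. The test is passed once $g$ and $h$ have halted with equal values on all but at most $2rn_r$ of them.

   B. For each $s\in\Sigma$, run $K$ trials of $h$ at size $\lceil t/(sr)\rceil$. The test for $s$ is passed once at least $(1-\beta-2\gamma)K$ of these have succeeded.
5. Replace $g$ by the first candidate to pass all its tests, and set $r\leftarrow r/2$.
6. If $r>\epsilon$, go to 3.
7. Output $g$ and halt.

Step 3 only assembles programs, and step 4 interleaves their runs. A divergent candidate therefore cannot block the others.

### 3.2 PROOF THAT $\mathcal A_{\mathcal S}$ REACHES THE REQUIRED ACCURACY

**Theorem 1.** Let $0<\epsilon<r_0\le r_*$ and $0<\delta<1$. Suppose that the seed has error at most $r_0$, and that $\mathcal L$ is auditable at every $m$ with $t/(4r_0)\le m\le\lceil t/(\eta\epsilon)\rceil$. Then:

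**1.A** with probability at least $1-\delta$, $\mathcal A_{\mathcal S}$ outputs a hypothesis of error at most $\epsilon$;

**1.B** it draws $O(\ell^2/\epsilon)$ unlabeled instances, and forms $O(J\ell^2)$ training samples, each of size $O(1/\epsilon)$; and

**1.C** it requests $O(BJ\ell^2)$ labels, and in particular none when $B=0$.

The implied constants depend only on the parameters.

**Proof:**

**1.A** There are at most $J$ stages, and $\epsilon<r\le r_0$ in each. Since $\theta^i>\eta$ for $i<k$, and $\eta\le s\le4$ for $s\in\Sigma$, every training size lies in the stated range.

Consider a stage that begins with $\operatorname{err}(g)\le r$. Call a candidate *good* if its error is at most $\eta r$, and *bad* if its error exceeds $r/2$.

By $k$ applications of Lemma 4, each candidate is good with probability at least $p^k$. So the probability that none is good is at most $(1-p^k)^N\le e^{-\ell}$.

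Now fix $g$ and the candidates, including their tapes, and put $\kappa=\min(2\gamma^2,1/18)$. For a candidate $h$, let $q$ be the mass of the instances on which $g$ and $h$ are not both defined and equal. Then

$$\operatorname{err}(h)-r\le q\le\operatorname{err}(h)+r.$$

We apply Fact 1 in three cases.

- If $h$ is good, then $q\le3r/2$ and Lemma 3(a) applies. Each of its $|\Sigma|+1$ tests is eventually passed, except with probability $e^{-\kappa K}$.
- If $\operatorname{err}(h)>4r$, then $q>3r$. It passes test A with probability at most $e^{-\kappa K}$.
- If $r/2<\operatorname{err}(h)\le4r$, Lemma 3(b) supplies an $s$ whose test it passes with probability at most $e^{-\kappa K}$.

Thus, except with probability $N(|\Sigma|+1)e^{-\kappa C\ell}$, all good candidates pass and no bad candidate does. Because $N\le2p^{-k}\ell$, we can fix $C$, depending only on the parameters, so that this probability is at most $e^{-\ell}$ for all $\ell\ge1$.

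Except with probability $2e^{-\ell}$, the stage therefore terminates, and its new $g$ has error at most $r/2$. The total probability of failure is at most $2Je^{-\ell}\le\delta$. □ (1.A)

**1.B** A stage forms $Nk+N|\Sigma|K=O(\ell^2)$ training samples of size $O(1/r)$. Including the test instances, it makes $O(\ell^2/r)$ draws. The values of $1/r$ double from stage to stage and stay below $1/\epsilon$. □ (1.B)

**1.C** A stage runs $N|\Sigma|K$ trials, and each requests at most $B$ labels. □ (1.C)

## 4 LEARNING THAT AMOUNTS TO COMPUTING

We now apply Theorem 1 to an arbitrary problem. A learner is *polynomial-time* if it always halts within time polynomial in the total length of the sample and the instance. Part 2.E uses the model in which Lathrop worked, where the oracles POS and NEG supply positive and negative examples separately.

**Theorem 2.** Let $f$ be a problem, $\mathbf D$ a distribution and $\mathcal L$ a learner.

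**2.A** If $c(\mathcal L)<1/(2e)$, some algorithm, given $\epsilon$ and $\delta$, outputs a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$. It uses $O(\epsilon^{-1}\log^2(\log(1/\epsilon)/\delta))$ unlabeled instances and no labels.

**2.B** If $c(\mathcal L)<1/e$, the same holds for an algorithm that also requests $O(\log(1/\epsilon)\log^2(\log(1/\epsilon)/\delta))$ labels.

**2.C** If $\mathbf D$ is computable with full support and $c(\mathcal L)<1/(2e)$, then $f$ is computable.

**2.D** Let $f$ be a predicate and let $\mathbf D$ be efficiently samplable. The following are equivalent.

(i) Some polynomial-time learner has leading constant below $1/(2e)$.

(ii) Some probabilistic algorithm, using no examples, runs on input $(x,\epsilon)$ in time polynomial in $|x|$ and $1/\epsilon$, and outputs $f(x)$ with probability at least $1-\epsilon$ over its coins and $x\sim\mathbf D$.

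(iii) For every $a$, some polynomial-time learner has $R(m)=O(m^{-a})$.

**2.E** Let $f$ be an uncomputable predicate, let $\mathbf D$ be computable with full support, and fix $\delta<1/2$. Let POS and NEG sample from $\mathbf D$ conditioned on $f=1$ and on $f=0$. No algorithm achieves error at most $\epsilon$ on both distributions, with probability at least $1-\delta$, within $o(1/\epsilon)$ calls as $\epsilon\to0$.

**Proof:**

**2.A and 2.B** Choose $c_0>c(\mathcal L)$ below the relevant constant. Lemma 1 applies with $B=0$ in the first case, and with a sufficiently large $B$ in the second. So $\mathcal L$ is auditable at all $m$ from some $m_0$ onward.

Choose a positive rational $r_0\le\min(r_*,t/(4m_0))$ and a finite set of instances of mass at least $1-r_0$. Let the seed look up $f$ on that set and answer 0 elsewhere. Build this seed and the constants into $\mathcal A_{\mathcal S}$. If $\epsilon\ge r_0$, output the seed. Otherwise apply Theorem 1. □ (2.A, 2.B)

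**2.C** Given $x$, compute a positive rational $\epsilon<\mathbf D(x)$. Run the algorithm of 2.A with $\delta=1/3$, sampling $\mathbf D$ with coins, and evaluate its hypothesis at $x$. A hypothesis of error at most $\epsilon$ must be right at $x$. So this procedure outputs $f(x)$ with probability at least $2/3$.

Following de Leeuw et al. (1956), simulate it on all finite coin sequences until some output has accumulated probability greater than $1/2$. This search terminates, and that output is $f(x)$. □ (2.C)

**2.D** Assume (i). We may replace any output of the learner other than 0 or 1 by 0. Run the algorithm of 2.A with accuracy and confidence parameters both $\epsilon/3$, and evaluate the result at $x$.

Store each hypothesis with its labeled training sample and the tape bits read so far. Evaluating it then takes one run of $\mathcal L$, with no recursion into earlier hypotheses. By 1.B there are polynomially many draws and evaluations.

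Cut off the sampler after a number of steps polynomial in $1/\epsilon$, large enough that the probability of any cutoff is at most $\epsilon/3$. Answer 0 if a cutoff occurs or if no candidate passes. The run-time is polynomial, and the probability of error is at most $\epsilon$. This proves (ii).

Given (ii), ignore the sample and run the algorithm with $\epsilon=m^{-\lceil a\rceil}$. This proves (iii), and (iii) with $a=2$ gives (i). □ (2.D)

**2.E** Suppose that such an algorithm exists. Choose $t$ small and then $\lambda$ large, so that $\psi(t)>2\delta$. Put $B=0$, and choose $\alpha=\beta$ strictly between $\delta$ and $\psi(t)/2$. Take an integer $M$ with $\lambda/M<\alpha-\delta$.

Define a learner that, given $m$ labeled examples, runs the algorithm with $\epsilon=1/(Mm)$. It answers calls to POS and NEG with unused examples of the proper sign, and diverges if they run out.

Both signs have positive mass, so with probability tending to 1 each occurs $\Omega(m)$ times. Only $o(m)$ calls are needed. The learner therefore has error at most $1/(Mm)$ under $\mathbf D$ with probability at least $1-\delta-o(1)$. It follows that

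$$\Pr(Z_m>0)\le\delta+\lambda/M+o(1)\le\alpha$$

for large $m$. So the learner is auditable at all large $m$, with $B=0$. The proofs of 2.A and 2.C use the learning curve only to obtain this property. They now show that $f$ is computable, a contradiction. □ (2.E)

The seed need not be supplied as a table. If $R(m)\le c_0/m$ for all $m\ge m_0$, with $c_0<1/e$, one run of $\mathcal L$ on $O(m_0/\delta)$ labeled examples gives a seed with probability at least $1-\delta$, by Markov's inequality. In this form the reduction needs to know only $c_0$ and $m_0$.

For the Halting Problem, consider the following variant of Lathrop's learner. It runs all the positive examples to completion, and accepts a new instance if it halts within the longest time observed. An error requires the new instance to be the unique slowest halting instance among $m+1$ independent draws. By symmetry, $R(m)\le1/(m+1)$. The same argument works for any recursively enumerable set. Part 2.C now gives the following.

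**Corollary.** For every undecidable recursively enumerable set, and every computable distribution with full support, the infimum of $c(\mathcal L)$ over all learners lies between $1/(2e)$ and $1$.

## 5 BOTH CONSTANTS ARE EXACT

The lower bounds below hold for a single problem against all algorithms, including those with any finite table built in. We say that an algorithm *reaches precision $d$ with $q$ labels* if, on input $d$, with probability at least $1/2$ it outputs a hypothesis of error at most $2^{-d}$ after requesting at most $q$ values of $f$. It may request them at any instances it likes.

### 5.1 THE PROBLEMS AND THEIR LEARNERS

Let $x_1,x_2,\dots$ be a computable sequence of instances of increasing length. For a bit sequence $b$, let $f_b(x_j)=b_j$, and let $f_b$ be 0 elsewhere. The learner $\mathcal L_1$ repeats any label it has seen, guesses with a fair coin at an unseen $x_j$, and answers 0 elsewhere.

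Put $n_j=\sum_{i=1}^j\lceil\log_2(i+1)\rceil$. Given strings $z_j$ of length $n_j$, let $f_z$ be 1 exactly at these strings. The learner $\mathcal L_2$ answers 1 exactly at the positive examples it has seen.

Let $w_j$ denote the mass of $x_j$ in the first case, and of $z_j$ in the second. The two learning curves are

$$R_1(m)=\tfrac12\sum_jw_j(1-w_j)^m,\qquad R_2(m)=\sum_jw_j(1-w_j)^m.$$

### 5.2 PROOF THAT NEITHER CONSTANT CAN BE RAISED

**Theorem 3.**

**3.A** For every computable distribution with full support, every Turing degree contains a predicate that has a learner with leading constant at most $1/(2e)$.

**3.B** Under $\mathbf D_0$, some predicate has a polynomial-time learner with leading constant at most $1/(2e)$, while every algorithm needs $\Omega(d/\log d)$ labels to reach precision $d$, for all large $d$.

**3.C** Under $\mathbf D_0$, some predicate has a polynomial-time learner with leading constant at most $1/e$, while every algorithm needs $\Omega(2^d/d^5)$ labels to reach precision $d$, for all large $d$.

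**Proof:**

**3.A** Masses are positive and computable, and they tend to zero with length. We can therefore search effectively for instances of increasing length with $\mathbf D(x_{j+1})<\mathbf D(x_j)/(j+1)$. The predicate $f_b$ has the same Turing degree as $b$. Fact 2 gives $c(\mathcal L_1)\le1/(2e)$. □ (3.A)

For the remaining parts, take $x_j=0^{n_j}$, so that $w_j=2^{-n_j}/(n_j(n_j+1))$ in both constructions. Then

$$n_j=\Theta(j\log j),\qquad w_{j+1}/w_j\to0,\qquad w_j/w_{j+1}=O(j).$$

Both learners are polynomial-time, and Fact 2 bounds their leading constants as claimed.

Given a large $d$, let $j=j(d)$ be the largest index with $w_j>2^{-d}$. Then $j\le n_j<d$ and $w_j=O(d\,2^{-d})$. Consequently

$$2^{n_j}=\Omega(2^d/d^3)\qquad\text{and}\qquad j=\Theta(d/\log d).$$

A hypothesis of error at most $2^{-d}$ must be right on every string of length at most $n_j$. Below, the coins of an algorithm include the tape of its hypothesis.

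**3.B** Choose $b$ uniformly at random, and fix an algorithm and $d$. After at most $j/2$ requests, at least $j/2$ of $b_1,\dots,b_j$ are unread. Given the coins and the answers, these bits are uniform. The probability of success, over $b$ and the coins, is thus at most $2^{-j/2}$.

By Markov's inequality, the set of $b$ for which the algorithm reaches precision $d$ with $j/2$ labels has measure at most $2^{1-j/2}$. These bounds are summable over $d$. By the Borel–Cantelli lemma, almost every $b$ lies in only finitely many of the sets. There are countably many algorithms, so almost every $b$ has this property for all of them. □ (3.B)

**3.C** Choose the strings $z_i$ uniformly and independently, and fix an algorithm and $d$. Condition on the coins and on all $z_i$ with $i\ne j$. Follow the run in which every request of length $n_j$ is answered 0, allowing at most $q$ requests.

The real run differs from this one only if $z_j$ is among the strings requested. The hypothesis output by this run is right on all strings of length $n_j$ for at most one value of $z_j$. So the probability of success is at most $(q+1)2^{-n_j}$.

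Take $q=\lfloor2^{n_j}/d^2\rfloor-1=\Omega(2^d/d^5)$. The set of $z$ for which the algorithm reaches precision $d$ with $q$ labels has measure at most $2/d^2$. Conclude by the Borel–Cantelli lemma, as in 3.B. □ (3.C)

By 2.A and 2.B, no learner for these two predicates has a smaller leading constant. Their optimal constants are exactly $1/(2e)$ and $1/e$, which completes the table in section 1.

## 6 IMPORTANT LIMITATIONS

The lower bound in 2.C is a limit superior. For each $c<1/(2e)$, it forces $R(m)>c/m$ at infinitely many $m$, and says nothing about the sizes in between. It is proved only for computable distributions. For other distributions we retain 2.A, which needs a source of unlabeled instances.

Labels are assumed to be noise-free. The constants hidden in Theorem 1 grow without bound as the leading constant approaches its threshold, and we have not tried to make them practical. The reduction must be given a seed and a size from which the bound on the curve holds. If the learner's hypotheses can diverge, so can the final hypothesis, on instances counted in its error.

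The last column of the table describes the hardest problems in each range, and a particular problem may need fewer labels. The bounds in the second row differ by a power of $\log\log(1/\epsilon)$, and those in the third by a power of $\log(1/\epsilon)$. Finally, we have not determined the optimal constant of the Halting Problem under a natural distribution on programs. The Corollary locates it only within a factor of $2e$.
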